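\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\mi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf On Synchronization from Random Phases\\ in the Kuramoto Model on Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ non-identical Kuramoto oscillators on an undirected network, with coupling $K/n$ and independent uniform initial phases. Suppose that every degree is at least $\mu(n-1)$ for a fixed $\mu>1/2$, and that the centered frequencies satisfy $\|\omega\|_\infty\le cK(2\mu-1)$. We prove that the system converges to its phase-cohesive equilibrium with probability tending to one. The constant $c$ is absolute, and the condition is optimal up to its value, which we do not determine. More generally, a sequence of networks has a size-independent critical coupling of this kind if and only if its algebraic connectivity is of order $n$. If such networks are regular or have degrees at least $(n-1)/2$, then for worst-case frequencies this coupling has the same order as the coupling needed for an equilibrium to exist. We construct weighted dense networks on which the ratio of the two is arbitrarily large. Finally, on Erd\H{o}s--R\'enyi graphs with $np\ge(\log n)^C$ and frequencies chosen independently of the graph, $\|\omega\|_\infty\le cKp$ suffices.
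\end{abstract}

\section{Introduction}

Kuramoto~\cite{Kur} introduced his model to explain how oscillators with different frequencies, starting in disorder, settle into a common rhythm. On a network with symmetric weights $a_{jk}\in[0,1]$, $a_{jj}=0$, it reads
\begin{equation}\label{model}
\dot\theta_j=\omega_j-\frac Kn\sum_{k=1}^n a_{jk}\sin(\theta_j-\theta_k),\qquad 1\le j\le n,
\end{equation}
where $K>0$ is the coupling strength and $\omega_j$ are the natural frequencies. Most estimates of the critical coupling of~\eqref{model} say when a stable equilibrium exists. Simulations measure whether the oscillators find it from random phases. This paper is about the second question:
\begin{equation}\label{question}
\textit{How large must $K$ be for random initial phases to synchronize?}
\end{equation}

\subsection{Earlier work and our contribution}

Conditions for the existence and local stability of an equilibrium are given in~\cite{DB,JMB} and, for large random networks, in~\cite{BH}. Our starting point is the work of Ling~\cite{Ling}. He proved that if all degrees are at least $\mu(n-1)$ and
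\begin{equation}\label{ling}
\|\omega\|_\infty<K\big(\sqrt{\mu-3/4}+\mu-1\big),
\end{equation}
which forces $\mu>0.7928$, then there is exactly one stable equilibrium. His simulations on random and circulant networks show synchronization from random phases far outside this range. Uniqueness does not answer~\eqref{question} even inside the range. For $\omega\ne0$ the flow is not a gradient flow on the torus, so a solution need not converge at all.

For identical oscillators much more is known. After a series of bounds including~\cite{Tay,LXB,KST}, O'Keeffe~\cite{OK} and Huang~\cite{Hua} showed that the degree fraction forcing synchronization from almost every initial state is $0.6929\ldots$. Sufficiently good expanders and Erd\H{o}s--R\'enyi graphs above the connectivity threshold also synchronize~\cite{ABK}. These results rest on the gradient structure. For non-identical oscillators on the complete graph, Ha and Ryoo~\cite{HR} proved phase locking when $K>1.6(\omega_{\max}-\omega_{\min})/R_0^2$, where $R_0$ is the initial order parameter. For random phases $R_0^2$ is of order $1/n$, so this coupling grows linearly with $n$. Mean-field limits on bounded time intervals~\cite{CM} do not settle the matter either, since random phases need a time of order $\log n$ to leave the incoherent state.

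We characterize the networks on which the answer to~\eqref{question} is independent of $n$. They include all networks with a fixed degree fraction $\mu>1/2$, and for this class we find the critical coupling up to an absolute constant. We also show that on irregular networks the Laplacian gap alone does not determine its order. The proof follows the trajectory instead of the energy landscape. The initial fluctuations excite one unstable mode of the incoherent state, and we track this mode until nearly all oscillators lie in a short arc.

Several ingredients are borrowed. The role of the top adjacency eigenvalue at the onset of synchronization was found in~\cite{ROH}. Our averaged equation is the Ott--Antonsen equation~\cite{OA} in its network form~\cite{BAO}, and its M\"obius structure is explained in~\cite{MMS}. Controlling stray oscillators through a cohesive majority follows~\cite{HR}. For sparse graphs we use the leave-one-out method, as in~\cite{ZB,CCFM}.

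\subsection{Organization}
Section~\ref{s:main} states the main theorems. Section~\ref{s:ex} treats the two families of networks simulated in~\cite{Ling}. Section~\ref{s:proofs} contains the proofs.

\subsection{Notation}
Products, quotients, moduli and functions of vectors are taken entrywise. We write $\|x\|$ for the Euclidean or operator norm, $\|x\|_2=\|x\|/\sqrt n$, and $\langle x,y\rangle=n^{-1}\sum_j\bar x_jy_j$. The transpose $x^\top$ involves no conjugation. For real $x$ we put $\osc x=\max_jx_j-\min_jx_j$, and $\osc_G$ restricts the indices to $G$. Derivatives of maxima and minima are one-sided. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries and main theorems}\label{s:main}

We work in the rotating frame, so that $\sum_j\omega_j=0$. The frequencies are fixed before the initial phases are drawn.

\begin{definition}[Dense networks and their gaps]
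The network $A=(a_{jk})$ is $\mu$-dense if every degree $\sum_ka_{jk}$ is at least $\mu(n-1)$. Let $ng_L$ be the second smallest eigenvalue of its Laplacian, and let $ng_A$ be the difference of the two largest eigenvalues of $A$.
\end{definition}

Testing the Laplacian on a centered coordinate vector shows that every network is $g_L$-dense.

\begin{definition}[Probability of synchronization]
An equilibrium is cohesive if its phases lie in an open arc of length $\pi/2$. We write $\Ps(A,\omega,K)$ for the probability that the solution of~\eqref{model} with independent uniform initial phases converges to a cohesive equilibrium.
\end{definition}

A connected network has at most one cohesive equilibrium up to rotation, and it is exponentially stable. Indeed, the potential
\begin{equation}\label{pot}
-\sum_j\omega_j\theta_j-\frac Kn\sum_{j<k}a_{jk}\cos(\theta_j-\theta_k)
\end{equation}
has a positive definite Hessian, modulo rotation, on the convex set $\{\osc\theta<\pi/2\}$.

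\begin{theorem}\label{thm:main}
For $\mu,g\in(0,1]$ there are constants $c=c(\mu)>0$ and $C=C(\mu,g)$ with the following property. If $A$ is $\mu$-dense, $\min(g_A,g_L)\ge g$, and $\|\omega\|_\infty\le cKg$, then
\[
\Ps(A,\omega,K)\ge1-Cn^{-g/100}.
\]
\end{theorem}

The next theorem shows that the linear dependence on $g_L$ cannot be improved on any dense network, and that $g_A$ cannot be dropped.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item There is $C=C(\mu)$ such that, for every $\mu$-dense network and every $\kappa>Cg_L$, some $\omega$ with $\|\omega\|_\infty=\kappa K$ admits no equilibrium.
\item For every $\eps>0$ there is a sequence of weighted $10^{-3}$-dense networks, with $n\to\infty$ and $g_A,g_L$ bounded away from zero, and frequencies with $\|\omega\|_\infty\le\eps Kg_L$, for which the cohesive equilibrium exists but $\Ps(A,\omega,K)\to0$.
\end{enumerate}
\end{theorem}

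In (b) the oscillators end up wound around the circle. On the same networks $\Ps(A,0,K)\to1$ by Theorem~\ref{thm:main}, so it is the small heterogeneity that selects the twisted pattern.

\begin{corollary}\label{cor}
Consider a sequence of networks with $n\to\infty$.
\begin{enumerate}[(a)]
\item If they are $\mu$-dense for a fixed $\mu>1/2$, then $\Ps\to1$ uniformly over
\begin{equation}\label{half}
\|\omega\|_\infty\le cK(2\mu-1),
\end{equation}
where $c>0$ is an absolute constant.
\item The following are equivalent: (i) $\liminf g_L>0$; (ii) for some $\kappa>0$, $\Ps\to1$ uniformly over $\|\omega\|_\infty\le\kappa K$; (iii) for some $\kappa>0$ and all large $n$, every $\omega$ with $\|\omega\|_\infty\le\kappa K$ admits an equilibrium.
\item Suppose $\liminf g_L>0$ and the networks are $\frac12$-dense, or regular and $\mu$-dense. Then $\Ps\to1$ uniformly over $\|\omega\|_\infty\le cKg_L$, while some $\omega$ with $\|\omega\|_\infty=CKg_L$ admits no equilibrium. The constants are absolute in the first case and depend only on $\mu$ in the second.
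\end{enumerate}
\end{corollary}

We compare these statements with earlier results in two respects.

\begin{enumerate}[(i)]
\item \emph{Optimality of~\eqref{half}.} For $1/2\le\mu<1$ and large even $n$, join two cliques of size $n/2$ by a regular bipartite graph of degree $\lceil(\mu-\frac12)n\rceil+1$. This graph is $\mu$-dense. Give the cliques opposite frequencies. Summing~\eqref{model} over one clique shows that an equilibrium requires $\|\omega\|_\infty\le K(\mu-\frac12+\frac2n)$. So neither the range $\mu>1/2$ nor the order $2\mu-1$ can be improved. Unlike~\eqref{ling}, our condition has no explicit constant.

\item \emph{Other attractors.} Below degree fraction $0.6929\ldots$ there can be stable states that are not cohesive, even for $\omega=0$~\cite{OK,WSG}. Hence $\Ps\to1$ cannot be replaced by $\Ps=1$. Corollary~\ref{cor}(a) says that all competing attractors together, stationary or not, capture a vanishing fraction of the phase space.
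\end{enumerate}

\section{Random networks and circulant networks}\label{s:ex}

\subsection{Synchronization on Erd\H{o}s--R\'enyi graphs}

The simulations of~\cite{Ling} on $\mathcal G(n,p)$, with uniformly distributed frequencies, show a transition near $\|\omega\|_\infty=0.75Kp$ over a wide range of $p$. We prove that $Kp$ is the right scale down to polylogarithmic degrees.

\begin{theorem}\label{thm:ER}
There are absolute constants $c,C>0$ with the following property. Let $np\ge(\log n)^C$, fix $\omega$ with $\|\omega\|_\infty\le cKp$, and draw $A$ from $\mathcal G(n,p)$. Then
\[
\mathbb E\,\Ps(A,\omega,K)\ge1-C(np)^{-1/100}.
\]
\end{theorem}

Conversely, all degrees are below $2np$ with high probability, and then no equilibrium exists if $\|\omega\|_\infty\ge2Kp$. We do not identify the constant seen in the simulations.

\subsection{Synchronization on circulant networks}

Fix $p\in(0,1)$ and join each vertex of an $n$-cycle to its $\lfloor np/2\rfloor$ nearest neighbors on either side. This graph is regular, and its eigenvalues are values of a Dirichlet kernel, which gives
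\[
g_A=g_L\longrightarrow p-\frac{\sin\pi p}{\pi}>0.
\]
By Theorem~\ref{thm:main}, $\Ps\to1$ whenever $\|\omega\|_\infty\le c(p)K$. This holds although the graph has a stable twisted state for $p<0.68$ and $\omega=0$~\cite{WSG}. It agrees with the contrast between random and twisted initial states observed in~\cite{Ling}.

\section{Proofs}\label{s:proofs}

Rescale time so that $K=1$, and put $\kappa=\|\omega\|_\infty$. Diagonal weights do not affect the dynamics, so with $z=e^{\mi\theta}$ and $W=(A+I)/n$ the model is
\[
\dot\theta=\omega+\im\big((Wz)\bar z\big).
\]
In Sections~\ref{s:mode}--\ref{s:shadow} we assume $\kappa\le1$, and $W$ may be any symmetric matrix with entries in $[0,1/n]$ and row sums at least $\mu$. In particular
\begin{equation}\label{smooth}
\|Wx\|_\infty\le\|x\|_2 .
\end{equation}
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and $\mu\le\lambda_1\le1$. The standard probabilistic inequalities that we use can be found in~\cite{Ver}.

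\subsection{The leading mode of the incoherent state}\label{s:mode}

Small deviations from incoherence are governed by the complex symmetric matrix
\[
L=\tfrac12W+\mi\Omega,\qquad\Omega=\diag(\omega).
\]

\begin{definition}[Dominant mode]
An eigenpair $Lv=\sigma v$, with $s=\re\sigma$, is a dominant mode with constants $g\in(0,1]$ and $M$ if $s\ge g/3$,
\begin{equation}\label{H1}
M^{-1}\le|v_j|\le1,\qquad|v^\top v|\ge n/M,\qquad W|v|\le2.05\,s|v|,
\end{equation}
and, with $\ell(x)=v^\top x/v^\top v$,
\begin{equation}\label{H2}
\|e^{tL}x-e^{\sigma t}\ell(x)v\|_\infty\le Me^{(s-g/4)t}\|x\|_\infty\qquad(t\ge0,\ x\in\mathbb C^n).
\end{equation}
\end{definition}

The last inequality of~\eqref{H1}, at the smallest $|v_j|$, gives $s\ge\mu/3$. Also $s\le\lambda_1/2\le1/2$. We write $\|x\|_v=\|x/v\|_\infty$.

\begin{lemma}\label{lem:mode}
Let $W=(A+I)/n$, where $A$ is $\mu$-dense and $\min(g_A,g_L)\ge g$. There are $c,C$ depending only on $\mu$ such that, if $\kappa\le cg$, then $L$ has a dominant mode with constants $g$ and $M=e^{C/\sqrt g}$, and $|\arg v_j|\le1/250$ for all $j$.
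\end{lemma}

\begin{proof}
\emph{The Perron vector.} Let $Wf=\lambda_1f$ with $f>0$ and $\|f\|_2=1$. By~\eqref{smooth}, $f\le1/\mu$. Let $\varphi=\log f$ have mean $\bar\varphi$. Then
\[
1\ge\lambda_1=\frac1n\sum_{j,k}W_{jk}\cosh(\varphi_j-\varphi_k)\ge g_L\|\varphi-\bar\varphi\|_2^2 .
\]
At least $\mu^2n/2$ entries satisfy $f_j^2\ge1/2$, so $\bar\varphi\ge-C/\sqrt{g_L}$. Jensen's inequality in $\lambda_1f_j=\sum_kW_{jk}e^{\varphi_k}$ now gives
\begin{equation}\label{perron}
\min_jf_j\ge\mu\exp\big(\bar\varphi-\mu^{-1}g_L^{-1/2}\big)\ge e^{-C/\sqrt{g_L}}.
\end{equation}

\emph{Entrywise comparison.} The top eigenvalue of $W/2$ is at distance at least $g/2$ from the others. So $L$ has an eigenpair $(\sigma,v)$ with $|\sigma-\lambda_1/2|\le\kappa$. Put $x=v/f$, normalized by $\|x\|_\infty=1$, and $\beta=\langle f,v\rangle$. The matrices
\[
P_t=\diag(f)^{-1}e^{t(W-\lambda_1)/2}\diag(f)
\]
form a Markov semigroup. Its generator sends $x$ to $(\sigma-\lambda_1/2-\mi\omega)x$, so $\|P_tx-x\|_\infty\le2\kappa t$.

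Since $f$ may have tiny entries, we remove the slow modes with a polynomial filter; compare~\cite{Jer}. As $\operatorname{tr}W^2\le1$, at most $4/\mu^2$ eigenvalues exceed $\mu/2$. Take $t=D/g$ with $D\ge3$ and set
\[
R=\prod_{k\ge2:\ \lambda_k>\mu/2}\frac{P_t-\beta_k}{1-\beta_k},\qquad\beta_k=e^{-t(\lambda_1-\lambda_k)/2}\le\frac13 .
\]
Each factor has $\ell_\infty$ operator norm at most $2$ and moves $x$ by at most $3\kappa t$. Hence $\|P_tRx-x\|_\infty\le C\kappa t$. The vector $y=f\cdot(Rx-\beta)$ satisfies $\|y\|_\infty\le C$ and lies in the span of the eigenvectors with $\lambda_k\le\mu/2$. By~\eqref{smooth},
\[
\|e^{tW/2}y\|_\infty\le\|y\|_\infty+\frac12\int_0^t\|e^{rW/2}y\|_2\,dr\le Ce^{\mu t/4}.
\]
Together with~\eqref{perron}, these estimates yield
\[
\|x-\beta\|_\infty\le CD\kappa/g+C\exp\big(C/\sqrt g-\mu D/(4g)\big).
\]
Choose $D$ large and then $c$ small. After dividing $v$ by $\beta$ we have $\|v/f-1\|_\infty\le1/300$. This gives the bound on $\arg v_j$. It also gives~\eqref{H1} once $v$ is rescaled to $\|v\|_\infty=1$. Since $g\le g_L\le\lambda_1$, we have $s\ge g/3$.

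\emph{The other modes.} The kernel of $\ell$ is invariant because $L^\top=L$. For $y$ in this kernel, $|\langle f,y\rangle|\le\|y\|_2/300$, and therefore
\[
\re\langle y,Ly\rangle\le\tfrac12(\lambda_1-g+300^{-2}g)\|y\|_2^2\le(s-g/4)\|y\|_2^2 .
\]
Thus $\|e^{tL}y\|_2\le e^{(s-g/4)t}\|y\|_2$. Insert this into $e^{tL}y=e^{\mi\Omega t}y+\frac12\int_0^te^{\mi\Omega(t-r)}We^{rL}y\,dr$ and use~\eqref{smooth}. Since $s-g/4\ge\mu/12$, we obtain~\eqref{H2}.
\end{proof}

\subsection{The averaged flow}

Fix a dominant mode. For $0<|q|\le1/40$, let $\zeta=\zeta^q$ solve
\begin{equation}\label{OA}
\dot\zeta=\mi\omega\zeta+\tfrac12\big(W\zeta-\overline{W\zeta}\,\zeta^2\big),\qquad\zeta(0)=qv,
\end{equation}
and define $t_q$ by $|q|e^{st_q}=1/40$. In polar coordinates $\zeta_j=\rho_je^{\mi\phi_j}$,
\begin{equation}\label{polar}
\begin{aligned}
\dot\rho_j&=\frac{1-\rho_j^2}2\sum_kW_{jk}\rho_k\cos(\phi_k-\phi_j),\\
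\dot\phi_j&=\omega_j+\frac{1+\rho_j^2}{2\rho_j}\sum_kW_{jk}\rho_k\sin(\phi_k-\phi_j).
\end{aligned}
\end{equation}
In particular each $\zeta_j$ stays in the open unit disc.

\begin{lemma}\label{lem:OA}
\begin{enumerate}[(a)]
\item For $0\le t\le t_q$ we have $\|\zeta(t)-qe^{\sigma t}v\|_v\le|q|e^{st}/300$.
\item Suppose that on $[t_q,t_q+u]$ we have $\cos(\phi_j-\phi_k)\ge1/2$ whenever $W_{jk}>0$. Then every $\rho_j$ is nondecreasing on this interval, and
\[
1-\rho_j(t_q+u)^2\le\big(41/\min_k|v_k|\big)^2e^{-\mu u/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|e^{tL}x|\le e^{tW/2}|x|$, so~\eqref{H1} gives $\|e^{tL}x\|_v\le e^{1.025st}\|x\|_v$. The cubic term of~\eqref{OA} has norm at most $1.025s\|\zeta\|_v^3$. As long as $\|\zeta\|_v\le2|q|e^{st}$, Duhamel's formula bounds the error by $5(|q|e^{st})^3\le|q|e^{st}/320$. So this bound persists up to $t_q$.

(b) Monotonicity is clear from~\eqref{polar}. The minimum $\rho$ of the $\rho_j$ satisfies $\dot\rho\ge\frac\mu4\rho(1-\rho^2)$. Hence $\rho^{-2}-1$ decays at rate at least $\mu/2$. Finally, $\rho(t_q)\ge\min_k|v_k|/41$ by (a).
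\end{proof}

\subsection{Random phases follow the averaged flow}\label{s:shadow}

Let $b$ be a parameter with $\log^2n\le b\le n^{g/100}$, and put
\[
\delta=b/\sqrt n,\qquad\epsilon=b^{-10},\qquad\alpha=b^{-21},\qquad T=6\mu^{-1}\log n .
\]
For use on sparse graphs we allow a small extra term:
\begin{equation}\label{pert}
\dot\theta=\omega+\im\big((Wz)\bar z\big)+F(\theta).
\end{equation}
Here $F$ is $2\pi$-periodic in each phase and invariant under a common rotation. It satisfies $\|F\|_\infty\le\alpha$ and is $\alpha$-Lipschitz in the Euclidean norm. Let $\mathcal Q$ be a $1/n$-net, with $O(n^2)$ points, of the annulus $\{b^{-12}\le|q|\le b^{-10}\}$.

\begin{proposition}\label{prop}
Suppose $L$ has a dominant mode with constants $g,M$. There are $c_0\in(0,1/2]$ and $C$, depending only on $\mu,g,M$, with the following property. Let $0\le u\le c_0\log b$. There are sets $B_q\subset\{1,\dots,n\}$, $q\in\mathcal Q$, which are functions of $\theta(0)$ not depending on $F$, such that with probability at least $1-C/b$ the solution of~\eqref{pert} satisfies, for some $q\in\mathcal Q$ and some $t_*\le T$,
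\begin{gather}
|z_j(t_*)-\zeta^q_j(t_q+u)|\le1/50\quad\text{for all }j\notin B_q,\label{P1}\\
|B_q|/n\le10^4\big(\max_j(1-|\zeta_j^q(t_q+u)|^2)+\delta\big),\label{P2}\\
\int_0^{t_*}\|Wz\|_\infty\,dt\le C+u.\label{P3}
\end{gather}
\end{proposition}

Note that~\eqref{P1} puts $\theta_j(t_*)$ within $1/40$ of $\phi_j(t_q+u)$, modulo $2\pi$.

\begin{proof}
We may assume that $n$ is large. Then $T\le b$ and $\delta\le b^{-49}$. Define $\tau$ by $\delta e^{s\tau}=\epsilon$. Since $e^{s\tau}\ge n^{1/3}$ and $s\le1/2$, we have $e^{-g\tau/4}\le n^{-g/6}\le\epsilon$. Also $\tau+t_q+u\le T$ for all $q\in\mathcal Q$.

\medskip\noindent\emph{Step 1: comparison processes.}
Let $w(t)=e^{\mi(\theta(0)+\omega t)}$ be the free rotation. Let $\tilde w=e^{\mi\tilde\theta}$, where $\dot{\tilde\theta}=\omega+F(\t\theta)$ with $\tilde\theta$ as the argument of $F$, and $\tilde\theta(0)=\theta(0)$. Then $\|\tilde w-w\|_\infty\le\alpha T$ on $[0,T]$. For $q\in\mathcal Q$ define $z^q=e^{\mi\theta^q}$ by
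\[
\dot\theta^q=\omega+\im\big((W\zeta^q)\overline{z^q}\big),\qquad z^q(0)=\frac{w(\tau)+qv}{1+\overline{qv}\,w(\tau)} .
\]
The coordinates of $z^q$ are independent. Both $z_j^q$ and $\zeta^q_j$ solve the same Riccati equation, with driving field $(W\zeta^q)_j$, whose flow consists of automorphisms of the unit disc. Thus $z^q_j(t)$ is the image of the uniform point $w_j(\tau)$ under an automorphism that sends $0$ to $\zeta^q_j(t)$. By the mean value property,
\[
\mathbb Ez^q=\zeta^q,\qquad\mathbb E(z^q)^2=(\zeta^q)^2,\qquad\mathbb E|z^q-\zeta^q|^2=1-|\zeta^q|^2 .
\]
Let $B_q$ be the set of $j$ with $|z_j^q-\zeta_j^q|>1/100$ at time $t_q+u$.

\medskip\noindent\emph{Step 2: a good event.}
Put $N(r)=W\diag(w(0)^2e^{\mi\omega r})W$. We claim that with probability $1-C/b$, for all $t,r\in[0,2T]$ and $q\in\mathcal Q$, we have~\eqref{P2} and
\begin{gather}
\|Ww(t)\|_\infty\le\delta,\qquad|\ell(w(t))|\le\delta,\qquad n\max_{j,k}|N_{jk}(r)|\le\delta,\label{E1}\\
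\|W(z^q-\zeta^q)(t)\|_\infty\le\delta,\qquad\big\|W\big(|v|((z^q)^2-(\zeta^q)^2)\big)(t)\big\|_\infty\le\delta,\label{E2}\\
\|N(r)\bar w(t)\|_\infty\le\delta^2,\qquad\|W(\tilde w-w)(t)\|_\infty\le\alpha T\delta,\label{E3}\\
|\ell(w(0))|\ge\delta/b^2.\label{E4}
\end{gather}
The quantities in~\eqref{E1}--\eqref{E3} are $O(1)$-Lipschitz in time, so it suffices to prove these bounds, with half the right-hand sides, on a grid of mesh $n^{-2}$. Together with~\eqref{P2} this leaves $n^{O(1)}$ scalar estimates. We show that each fails with probability at most $Ce^{-cb^2}$.

For~\eqref{E1} and~\eqref{E2} this is Hoeffding's inequality, since we sum $n$ independent centered terms of size $O(1/n)$. For~\eqref{P2}, combine it with Chebyshev's bound on $\mathbb P(j\in B_q)$.

A coordinate of $N(r)\bar w(t)$ has the form $\sum_{j,k}c_{jk}w_j(0)^2\bar w_k(0)$ with $|c_{jk}|\le n^{-2}$. The diagonal contributes at most $1/n$. The rest is four times the average, over all index sets $S$, of the sum over $j\in S$, $k\notin S$. Applying the subgaussian moment bound first in $j$ and then in $k$ shows that its $L^p$ norm is at most $Cp/n$. Markov's inequality with $p=cb^2$ gives the first bound of~\eqref{E3}.

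Next, $\tilde w-w=w(e^{\mi\Phi}-1)$ with $\Phi=\int_0^tF(\tilde\theta)$. By Gronwall's inequality this is a $C\alpha T$-Lipschitz function of $\theta(0)$. It has mean zero by rotation invariance. The rows of $W$ have Euclidean norm at most $n^{-1/2}$, so concentration of Lipschitz functions on the cube gives the second bound of~\eqref{E3}.

Finally, $\re(v^\top w(0))$ is a sum of independent bounded centered variables with total variance at least $cn$. By the Berry--Esseen theorem,~\eqref{E4} fails with probability at most $C/b$. From now on we work on the good event.

\medskip\noindent\emph{Step 3: the linear stage $0\le t\le\tau$.}
Put $h=Wz$ and
\[
m(t)=\int_0^t\|h\|_\infty,\qquad y(t)=\int_0^t\im(h\bar z),\qquad\xi(t)=\frac12\int_0^te^{\mi\Omega(t-r)}h(r)\,dr .
\]
Since $\|z-w\|_\infty\le m+\alpha T$ and $2\xi\bar w=\int_0^th\bar w$,
\begin{equation}\label{y}
\|y-2\im(\xi\bar w)\|_\infty\le m(m+\alpha T).
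\end{equation}
We have $\theta-\tilde\theta=y+\int_0^t(F(\theta)-F(\tilde\theta))$. Gronwall's inequality gives $\|\theta-\tilde\theta\|_2\le2m$, and then $\|\theta-\tilde\theta-y\|_2\le2\alpha Tm$. Expanding $\tilde we^{\mi y}$ and using~\eqref{y}, we get
\begin{equation}\label{z}
\|z-(\tilde w+\xi-w^2\bar\xi)\|_2\le Cm(m+\alpha T).
\end{equation}
Moreover $W(w^2\bar\xi)=\frac12\int_0^tN(t+r)\bar z(r)\,dr$. Split $z=w+(\tilde w-w)+(z-\tilde w)$ and apply~\eqref{E1} and~\eqref{E3}:
\[
\|W(w^2\bar\xi)\|_\infty\le T(\delta^2+\alpha T\delta+2\delta m).
\]
Applying $W$ to~\eqref{z} therefore gives
\begin{equation}\label{h}
h=Ww+W\xi+e,\qquad\|e\|_\infty\le C(\gamma+m)(\delta+m),
\end{equation}
where $\gamma=T\delta+\alpha T^2$ satisfies $\gamma T\le\epsilon$. Since $\dot\xi=\mi\Omega\xi+h/2$,
\[
\xi(t)=\xi^0(t)+\frac12\int_0^te^{(t-r)L}e(r)\,dr,\qquad\xi^0(t)=\frac12\int_0^te^{(t-r)L}Ww(r)\,dr .
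\]
By~\eqref{H2} and~\eqref{E1}, $\|\xi^0(t)\|_\infty\le C\delta e^{st}$. Suppose that $m(r)\le D\delta e^{sr}$ on $[0,t]$, with $D\ge1$ and $t\le\tau$. Then
\begin{equation}\label{xi}
\|\xi(t)-\xi^0(t)\|_\infty\le CD^2(\gamma T+\epsilon)\delta e^{st}.
\end{equation}
By~\eqref{h} it follows that $m(t)\le C(1+D^2\epsilon)\delta e^{st}$, with $C$ independent of $D$. For $D=2C$ and large $n$ this improves the assumption strictly. So the assumption and~\eqref{xi} hold up to time $\tau$.

Differentiation shows that $\xi^0(t)=e^{tL}w(0)-w(t)$. Hence $\ell(\xi^0(\tau))=q_0+O(\delta)$ with $q_0=e^{\sigma\tau}\ell(w(0))$. The integral formula for $\xi^0$ and~\eqref{H2} give
\[
\|\xi^0(\tau)-\ell(\xi^0(\tau))v\|_\infty\le C\delta e^{(s-g/4)\tau}\le C\epsilon^2 .
\]
By~\eqref{E1} and~\eqref{E4}, $b^{-12}\le|q_0|\le b^{-10}$. Let $q\in\mathcal Q$ be closest to $q_0$. Then $\|\xi(\tau)-qv\|_\infty\le C\epsilon^2$. By~\eqref{y} and $\alpha T\le\epsilon^2$,
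\[
\theta(\tau)=\theta(0)+\omega\tau+2\im\big(qv\,\bar w(\tau)\big)+O(\epsilon^2)
\]
in every coordinate. A suitable lift of $\theta^q(0)$ has the same expansion. Thus $\|\theta(\tau)-\theta^q(0)\|_v\le C\epsilon^2$.

\medskip\noindent\emph{Step 4: the nonlinear stage.}
Let $x(t)=\theta(\tau+t)-\theta^q(t)$ and $X=\|x\|_v$. By Taylor's formula and~\eqref{E2},
\[
\dot x_j=\sum_kW_{jk}\cos(\theta^q_k-\theta_j^q)x_k-\re\big((Wz^q)_j\overline{z_j^q}\big)x_j+O(X^2+\epsilon^2).
\]
Bounding the cosines by one would lose too much. Instead use $|\cos\psi|\le2^{-1/2}(1+\frac12\cos2\psi)$. With~\eqref{H1} and~\eqref{E2} this gives
\[
\sum_kW_{jk}|v_k|\,|\cos(\theta_k^q-\theta_j^q)|\le1.45s|v_j|+\|\zeta^q\|_\infty^2+\delta .
\]
So, as long as $X\le1/b$,
\[
\dot X\le\big(\tfrac32s+C\|\zeta^q\|_\infty\big)X+C\epsilon^2 .
\]
Lemma~\ref{lem:OA}(a) gives $\int_0^{t_q}\|\zeta^q\|_\infty\le C$. Consequently, on $[0,t_q+u]$,
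\[
X\le C\epsilon^2|q|^{-3/2}e^{Cu}\le Cb^{-2}e^{Cu}<1/b
\]
if $c_0$ is small. This proves~\eqref{P1} with $t_*=\tau+t_q+u$. Finally, $m(\tau)\le C\epsilon$ and $\|h(\tau+t)\|_\infty\le\|\zeta^q(t)\|_\infty+\delta+1/b$, which gives~\eqref{P3}.
\end{proof}

\subsection{A cohesive majority captures the rest}

The next lemma is deterministic. It concerns the system
\[
\dot\theta_j=\omega_j+\sum_kV_{jk}\sin(\theta_k-\theta_j).
\]
We assume that $V$ is symmetric, with entries in $[0,1/d]$ for some $d\le n$, with row sums at least $\mu\in(0,1]$, and with second Laplacian eigenvalue at least $g\in(0,1]$.

\begin{lemma}\label{lem:trap}
There is $c_*=c_*(\mu)>0$ with the following property. Suppose $\eps(1+\log(n/d))\le c_*g$. Let $\theta^\circ\in\mathbb R^n$ be a point at which every component of the vector field is at most $\eps$ in modulus, and suppose that $\theta_j^\circ$ and $\theta_k^\circ$ are within $1/10$ modulo $2\pi$ whenever $V_{jk}>0$. Let $B$ be a set with complement $G$ such that
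\[
\max_j\sum_{k\in B}V_{jk}\le\eps,\qquad\osc_G(\theta(0)-\theta^\circ)\le1/5 .
\]
\begin{enumerate}[(a)]
\item For all $t\ge0$ we have $\osc_G(\theta(t)-\theta^\circ)\le1/4$.
\item If also $\osc\theta^\circ\le1/10$ and $\kappa\le\mu/100$, then $\theta(t)$ converges to an equilibrium that is cohesive or linearly unstable.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $c_*$ small ensures $\eps\le\min(g/2,\mu/100)$.

(a) Let $x=\theta-\theta^\circ$. As long as $\osc_Gx\le1/4$, for $j\in G$ we have
\[
\dot x_j=\sum_{k\in G}V_{jk}c_{jk}(t)(x_k-x_j)+e_j,\qquad c_{jk}=c_{kj}\in[\tfrac12,1],\quad|e_j|\le3\eps .
\]
Let $y$ solve the homogeneous equation from some initial time, which we call $0$. By the maximum principle $\osc_Gy$ does not increase. Subtract the mean of $y$ over $G$, which is conserved, and extend $y$ by zero. Then
\[
\tfrac12\sum_{j,k\in G}V_{jk}(y_j-y_k)^2\ge(g-\eps)\|y\|^2,
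\]
so $\|y\|_2$ decays at rate at least $g/4$. Also $\frac d{dt}|y_j|\le-\frac\mu4|y_j|+\frac nd\|y\|_2$. Hence
\[
\osc_Gy(t)\le\min\Big\{1,\ \frac{18n}{\mu d}e^{-\mu gt/8}\Big\}\osc_Gy(0).
\]
The integral of this factor over $t\ge0$ is at most $C(\mu)(1+\log(n/d))/g$. Duhamel's formula gives $\osc_Gx\le1/5+C(\mu)c_*<1/4$, which proves (a).

(b) Let $\psi$ be the mean of $\theta$ over $G$. Then $|\dot\psi|\le\kappa+\eps$, and $|\theta_k-\psi|\le0.35$ for $k\in G$. For any $j$, if $\theta_j-\psi\in[0.7,\pi-0.7]$ modulo $2\pi$, then
\[
\dot\theta_j-\dot\psi\le2\kappa+2\eps-(\mu-\eps)\sin0.35<0 .
\]
The opposite sign holds on the reflected arc. So all phase differences are bounded. Since $\sum_j\theta_j$ is conserved, $\theta$ is bounded in $\mathbb R^n$. There the system is the gradient flow of an analytic potential of the form~\eqref{pot}, and bounded solutions of such flows converge~\cite{Loj}.

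At the limit every $\theta_j-\psi$ is within $0.7$ of $0$ or of $\pi$. If the first alternative holds for all $j$, the limit is cohesive. If the second holds for some $j$, then
\[
\sum_{k\ne j}V_{jk}\cos(\theta_j-\theta_k)\le\eps-(\mu-\eps)\cos1.05<0 .
\]
The Jacobian is symmetric and has a positive diagonal entry, so it has a positive eigenvalue.
\end{proof}

For a $C^1$ diffeomorphism, the points whose orbits converge to fixed points with an eigenvalue outside the unit circle form a null set~\cite{LPP}. We apply this to the time-one map. It shows that the unstable alternative in Lemma~\ref{lem:trap}(b) has probability zero.

\subsection{Synchronization on dense networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $n$ is large in terms of $\mu$ and $g$. Take the dominant mode of Lemma~\ref{lem:mode}. By Lemma~\ref{lem:OA}(a), $\osc\phi(t_q)\le4/250$. While $\osc\phi\le1$, equation~\eqref{polar} shows that $\osc\phi$ grows at rate at most $2\kappa$. Choose $u=C_1(\mu)/\sqrt g$ so that
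\[
10^4(41M)^2e^{-\mu u/2}\le c_*g/2 .
\]
Then choose $c(\mu)$ so small that $2\kappa u\le0.03$ and $\kappa\le\min(c_*g,\mu/100)$. It follows that $\osc\phi\le1/20$ on $[t_q,t_q+u]$, so Lemma~\ref{lem:OA}(b) applies.

Use Proposition~\ref{prop} with $F=0$ and $b=n^{g/100}$. With probability $1-C/b$, at time $t_*$ all but at most $c_*gn$ phases lie in an arc of length $1/10$. Lemma~\ref{lem:trap}(b), with $V=W$, $d=n$, $\theta^\circ=0$ and $\eps=c_*g$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use Theorem~\ref{thm:lower}(a), which is proved in the next subsection.

(a) The matrix $n^{-1}\mathbf1\mathbf1^\top-W$ is nonnegative with row sums at most $1-\mu$. So $\langle x,Wx\rangle\le(1-\mu)\|x\|_2^2$ for $x\perp\mathbf1$. This gives $\lambda_2\le1-\mu$ and $g_A,g_L\ge2\mu-1$. Apply Theorem~\ref{thm:main} with density parameter $1/2$.

(b) For $x=f\varphi$, where $f$ is the Perron vector,
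\[
\langle x,(\lambda_1-W)x\rangle=\frac1{2n}\sum_{j,k}W_{jk}f_jf_k(\varphi_j-\varphi_k)^2 .
\]
Hence $g_A\ge g_L(\min f/\max f)^2$. Every network is $g_L$-dense, and the proof of~\eqref{perron} did not use $g_A$. So (i) bounds the density and both gaps from below, and (ii) follows from Theorem~\ref{thm:main}. Clearly (ii) implies (iii).

If (i) fails, pass to a subsequence on which $g_L\to0$ and either the density is bounded below or some degree is $o(n)$. In the first case Theorem~\ref{thm:lower}(a) contradicts (iii). In the second, give the vertex of small degree the frequency $\kappa K$.

(c) For regular networks $g_A=g_L$. For $\frac12$-dense networks we claim that $g_L\le9g_A$. Here $\lambda_2\le\frac12\le\lambda_1$, so the claim is clear if $\lambda_2<1/3$. Otherwise choose $x\perp\mathbf1$ with $\|x\|_2=1$ in the span of the top two eigenvectors. By~\eqref{smooth}, $\|x\|_\infty\le3$. The row sums $d_j$ of $W$ are at least $1/2$ and have mean at most $\lambda_1$. Hence
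\[
g_L\le\frac1n\sum_jd_jx_j^2-\lambda_2\le\tfrac12+9(\lambda_1-\tfrac12)-\lambda_2\le9g_A .
\]
Apply Theorem~\ref{thm:main} with $g$ the largest power of two below $g_L/9$; only finitely many values occur for large $n$. The converse is Theorem~\ref{thm:lower}(a).
\end{proof}

\subsection{Obstructions to synchronization}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
It suffices to find a set $S$ with $0<|S|\le n/2$ whose cut has weight at most $Cg_Ln|S|$. Indeed, put $\omega=\kappa$ on $S$ and a constant elsewhere, and sum~\eqref{model} over $S$. The existence of $S$ is a special case of the improved Cheeger inequality~\cite{KLL}. We give a direct proof.

If $g_L>\mu/2$, take a single vertex. Otherwise let $x\perp\mathbf1$ be a Laplacian eigenvector for $g_L$ with $\|x\|_2=1$. The eigenvalue equation and~\eqref{smooth} give $\|x\|_\infty\le2/\mu$. Thus the positive and negative parts of $x$ each have mean at least $\mu/4$. So at least $\mu^2n/16$ entries are $\ge\mu/8$, and at least as many are $\le-\mu/8$.

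Divide $(-\mu/8,\mu/8)$ into $\lceil2/\mu\rceil$ intervals of equal length $3l$. One of them contains at most $\mu n/2$ entries. Call an edge long if $|x_j-x_k|\ge l$. The long edges have total weight at most $g_Ln^2/l^2$. A vertex in the middle third of the chosen interval has long edges of weight at least $\mu n/2$ leaving the interval. So there are at most $Cg_Ln$ such vertices.

Cut at the midpoint of the interval. Every cut edge is long or has an end in the middle third, so the cut has weight at most $Cg_Ln^2$. Both sides have at least $\mu^2n/16$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We prescribe a twisted vector and design the network so that this vector is the dominant mode. Take $200$ blocks of equal size, indexed by $k\in\mathbb Z/200\mathbb Z$ with $|k|\le100$. For a small $\eta>0$ put
\[
v_k=10^{-|k|/2}e^{\mi\pi k/100}\quad(k\text{ even}),\qquad v_k=2\eta(v_{k-1}+v_{k+1})\quad(k\text{ odd}).
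\]
Define real numbers $p_k,\omega_k$ by
\[
p_k+400\mi\omega_k=\tfrac34-\eta(v_{k-1}+v_{k+1})/v_k .
\]
For odd $k$ the right side is $1/4$. For even $k$ it is $\frac34-2\eta^2(2+r_k)$, where $r_k=(v_{k-2}+v_{k+2})/v_k$. Let $nW$ equal $p_k$ within block $k$, including the diagonal, equal $\eta$ between consecutive blocks, and vanish elsewhere. Give block $k$ the frequency $\omega_k$.

The frequencies sum to zero because $\omega_{-k}=-\omega_k$. For large $n$ the network is $10^{-3}$-dense and has $g_L=c\eta$, whereas $\kappa=O(\eta^2)$. For fixed $\eta$, Perron's theorem bounds $g_A$ from below. The cohesive equilibrium exists by Lemma~\ref{lem:trap} with $B=\emptyset$ and $\theta(0)=\theta^\circ=0$.

\emph{The dominant mode.} By construction $Lv=sv$ with $s=3/1600$. On vectors with mean zero in every block, $L$ acts as $\mi\Omega$. On block-constant vectors, $400L$ is a $200\times200$ matrix independent of $n$. Half of its eigenvalues tend to $1/4$ as $\eta\to0$. Eliminating the odd coordinates shows that the others are $\frac34+2\eta^2(\nu+o(1))$, where $\nu$ runs through the eigenvalues of
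\[
(Hx)_k=x_{k-2}+x_{k+2}-r_kx_k\qquad(k\text{ even}).
\]
We have $|r_0|\le1/5$ and $\re r_k\ge9$ for $k\ne0$. By Gershgorin's theorem, all eigenvalues of $H$ but one have real part at most $-7$. The remaining one is $0$, with eigenvector $v$.

So for small fixed $\eta$ the eigenvalue $s$ is simple and has strictly the largest real part. Simplicity and $L^\top=L$ give $v^\top v\ne0$. Finally, the ratio $200(W|v|)_k/|v_k|$ is $\frac34+O(\eta^2)$ for even $k$, and at most $\frac14+1/(2\cos(\pi/100))$ for odd $k$. Both are less than $200\cdot2.05s$. Hence $v$ is a dominant mode with constants independent of $n$.

\emph{The winding persists.} The solution of~\eqref{OA} is block-constant. Put $\theta_k^\circ=\pi k/100$ and $\varphi_k=\phi_k-\theta_k^\circ-\arg q$. By Lemma~\ref{lem:OA}(a), at time $t_q$ we have
\begin{equation}\label{wind}
|\varphi_k|\le0.005\quad(k\text{ even}),\qquad|\varphi_k|\le0.04\quad(k\text{ odd}),
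\end{equation}
with a margin of $0.001$. While~\eqref{wind} holds, all $\rho_k$ are nondecreasing. For even $k$ they are bounded below independently of $\eta$, so $|\dot\phi_k|\le C\eta$. For odd $k$ we have $\omega_k=0$, and at $|\varphi_k|=0.04>0.005+\pi/100$ both neighbors pull inward.

Hence~\eqref{wind} persists for a time $u=C\log(1/\eta)$ if $\eta$ is small. Since $\min_k|v_k|\ge c\eta$, Lemma~\ref{lem:OA}(b) allows us to choose this $u$ so that $1-\rho_k(t_q+u)^2\le\eta^2$.

By Proposition~\ref{prop} with $F=0$, with probability tending to one there is a time at which $\osc_G(\theta-\theta^\circ)\le0.13$, where $G$ omits at most $C\eta^2n$ vertices. The vector field at $\theta^\circ$ equals $\omega$. So Lemma~\ref{lem:trap}(a) applies with $\eps=C\eta^2\le c_*g_L$. The set $G$ meets blocks $0$ and $100$, and their phases stay at distance at least $\pi-1/4$ forever. Thus $\Ps\to0$, while $\kappa/g_L=O(\eta)$ is as small as we wish.
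\end{proof}

\subsection{Sparse random networks}

\begin{proof}[Proof of Theorem~\ref{thm:ER}]
Now rescale time so that $Kp=1$. Put $d=np$ and
\[
V=A/d,\qquad W=n^{-1}\mathbf1\mathbf1^\top,\qquad E=V-W,\qquad b=d^{1/100},\qquad u=6\log\log n .
\]
Lemma~\ref{lem:mode} applies to $W$ with $\mu=g=1$. If the exponent $C$ is large, then $b\ge\log^2n$ and $u\le c_0\log b$. By the Chernoff and matrix Bernstein inequalities, with probability $1-O(1/n)$ all degrees lie in $[3d/4,5d/4]$ and $\|E\|\le C\sqrt{\log n/d}\le\alpha/2$. The second Laplacian eigenvalue of $V$ is then at least $1/2$.

\emph{A truncated system.} Let $\chi$ be the nearest-point projection of $\mathbb C$ onto the disc of radius $\alpha/2$, and put $F(\theta)=\im(\chi(Ez)\bar z)$. This $F$ satisfies the assumptions made in~\eqref{pert}. The resulting system agrees with the true one as long as $\|Ez\|_\infty\le\alpha/2$.

For the present $W$, equation~\eqref{polar} and the inequality $\sin x+\sin y\ge\sin(x+y)$ for $x,y\in[0,\pi]$ give
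\[
\frac d{dt}\osc\phi\le2\kappa-(\min_j\rho_j)\sin(\osc\phi)\qquad\text{when }\osc\phi\le1,
\]
as in~\cite{DB,Ling}. At time $t_q$ the $\rho_j$ exceed an absolute constant, and they do not decrease. So for small $\kappa$ we have $\osc\phi\le1/20$ for all $t\ge t_q$. Lemma~\ref{lem:OA}(b) gives $1-\rho_j(t_q+u)^2\le C/\log^3n$.

Apply Proposition~\ref{prop} conditionally on $A$. With probability $1-C/b$, the truncated solution satisfies~\eqref{P3}, and at time $t_*$ its phases outside $B_q$ lie in an arc of length $1/10$, where $|B_q|\le n/\log^2n$.

\emph{The truncation is never active.} Let $Z(t)=n^{-1}\sum_jz_j(t)$ be the order parameter of the true solution. The true vector field is bounded by $10$ on the complex $\ell_\infty$ ball of radius $1$ around any real point. So $Z$ extends analytically to every disc $|t-t_0|<1/10$ with $t_0$ real, and $|Z|\le e$ there.

Divide $[0,T]$ into intervals of length at most $1/20$. On each, keep $O(\log n)$ Taylor coefficients and round them to $O(\log n)$ bits. This yields a deterministic family $\mathcal Y$ of $\exp(O(\log^3n))$ piecewise polynomials, bounded by $2$, one of which is uniformly within $n^{-3}$ of $Z$.

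For $Y\in\mathcal Y$ and a vertex $i$, let $\theta^{Y,i}$ solve
\[
\dot\theta=\omega+\im(Y\bar z)+F^{(i)}(\theta)
\]
with initial value $\theta(0)$. Here $F^{(i)}$ is defined like $F$, with row and column $i$ of $E$ set to zero. This solution is independent of row $i$ of $A$. By Bernstein's inequality, $|(Ez^{Y,i}(t))_i|$ exceeds $\alpha/8$ with probability at most $4e^{-cd\alpha^2}$, and $d\alpha^2=d^{0.58}\gg\log^3n$. Take a union bound over $Y$, $i$ and a time grid of mesh $1/n$. With probability $1-O(1/n)$,
\begin{equation}\label{loo}
|(Ez^{Y,i}(t))_i|\le\alpha/4\qquad\text{for all }Y,\ i\text{ and }t\le T.
\end{equation}

Suppose there is a first time $t'\le t_*$ with $\|Ez\|_\infty\ge\alpha/2$. Up to $t'$ the true and truncated solutions agree. Choose $Y$ within $n^{-3}$ of $Z$. By~\eqref{P3}, $\int_0^{t'}|Y|\le\log b$. The vector field $\omega+\im(Y\bar z)+F$ is $(|Y|+\alpha)$-Lipschitz, and $\|F-F^{(i)}\|\le\alpha/2+\|E\|\le\alpha$ at every point. Gronwall's inequality gives
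\[
\|\theta(t')-\theta^{Y,i}(t')\|\le2bT(\alpha+n^{-5/2})\le1/4 .
\]
With~\eqref{loo}, $|(Ez(t'))_i|\le\alpha/4+\|E\|/4<\alpha/2$ for every $i$, a contradiction. So the two solutions agree on $[0,t_*]$.

\emph{Conclusion.} Put $\eps=2/\log^2n$. The sets $B_q$ are independent of $A$. By Chernoff's inequality, with probability $1-O(1/n)$ every vertex has at most $\eps d$ neighbors in every $B_q$ of size at most $n/\log^2n$.

For small $\kappa$ the equation $R=n^{-1}\sum_j(1-\omega_j^2/R^2)^{1/2}$ has a root $R\in[1/2,1]$. Then $\theta_j^\circ=\arcsin(\omega_j/R)$ is an equilibrium for $W$, with $\osc\theta^\circ\le1/10$. It does not depend on $A$, so Bernstein's inequality gives $\|Ee^{\mi\theta^\circ}\|_\infty\le\eps$ with probability $1-O(1/n)$. This bounds the true vector field at $\theta^\circ$ by $\eps$. Lemma~\ref{lem:trap}(b), with $\mu=g=1/2$, now applies from time $t_*$ and completes the proof.
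\end{proof}

\end{document}
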